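# The Convexity and Design of Composite Losses on Curved Prediction Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a proper multiclass loss, composed with an inverse link defined on a Riemannian manifold, can be geodesically convex. On a whole symmetric space such a loss depends only on the Euclidean factor, so on hyperbolic space it is constant. We then find, up to an additive constant, the radius of the largest ball in $d$-dimensional hyperbolic space that carries a nonconstant one. With $n$ classes and predicted probabilities at least $e^{-T}$, it is $\log n/\min(d-1,2)+\frac12\log T$. For log loss it is $\log n/(d-1)+O(\log T)$. From dimension four on, the choice of proper loss therefore limits how far any link can extend convexity.

## 1. Introduction

We study *proper composite losses* whose predictions lie on a manifold. Reid, Williamson & Sun (2012) characterised the convexity of such losses on a flat prediction space and showed that the canonical link always achieves it. In their Section 3 they set manifolds aside, remarking that little is lost since a manifold can be reparametrised. Geodesic convexity does not survive reparametrisation, however, and classifiers that predict in hyperbolic space have since become common. This raises the question: *how much of a curved space can a convex composite loss use?*

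### 1.1. Previous Work

The flat theory was developed by Reid & Williamson (2010) for two classes and by Reid et al. (2012) and Williamson et al. (2016) for many. Later work on exp-concave links (Kamalaruban et al., 2015) and learned links (Lam et al., 2023) keeps the prediction space flat.

Hyperbolic classifiers score classes by distances to hyperplanes (Ganea et al., 2018), by distances to prototypes (Li et al., 2026), or by Busemann functions (Keller-Ressel, 2020; Fan et al., 2023). These papers analyse particular models. With a continuum of outcomes, geodesically convex log losses exist, an example being the Cauchy family (Auderset et al., 2005). Our construction in §5.3 starts from the Poisson kernel that underlies this example.

The closest negative results concern a single function. Hyperbolic space has no nonconstant affine functions (Innami, 1982), and the Hessian of a smooth convex function on it can vanish only at a critical point (Criscitiello & Boumal, 2023, Proposition 55). Condition numbers on a ball must grow with its radius (Hamilton & Moitra, 2021). That proof uses chords passing just inside a sphere, as we do in §4.1. These results do not settle our question, because the partial losses of a composite loss can each be strictly convex. We know of no earlier bound on the domain of a geodesically convex proper loss.

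### 1.2. Key Contribution and Significance

For whole symmetric spaces the remark of Reid et al. holds in a strong form: a convex composite loss ignores every curved factor (Theorem 4).

Bounded domains behave differently. Let $R_d(n,T)$ be the largest radius of a ball in $\mathbb H^d$ carrying a nonconstant convex composite loss with $n$ classes and probabilities at least $e^{-T}$. Let $R_d^{\log}(n,T)$ be the same radius for log loss. Both vanish if $n\le d$. For $n>d\ge2$ and $T\ge C_d\log n$, Theorems 9 and 10 give

$$R_d(n,T)=\frac{\log n}{\min(d-1,2)}+\frac12\log T+O_d(1),\qquad R_d^{\log}(n,T)=\frac{\log n}{d-1}+O_d(\log T).$$

For fixed $n$, convexity on a ball of radius $R$ thus forces probabilities doubly exponentially small in $R$. If instead $T$ is polynomial in $R$, log loss needs $e^{(d-1-o(1))R}$ classes, roughly one per unit volume. A specially designed proper loss needs only $O_d(e^{2R})$. So the statistical and numerical concerns, which the link separates in flat space, remain coupled under negative curvature.

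## 2. Formal Setup

Throughout, $n,d\ge2$ and $d_*:=\min(d-1,2)$. The letter $C$ denotes an absolute constant and $C_d$ one depending only on $d$. Both may change between occurrences. We write $t_+:=\max(t,0)$.

### 2.1. Losses

Let $\Delta^n$ be the probability simplex in $\mathbb R^n$ and $\mathring\Delta^n$ its relative interior. A loss $\lambda\colon\mathring\Delta^n\to\mathbb R^n$ is *proper* if $p\cdot\lambda(p)\le p\cdot\lambda(s)$ for all $p,s$, and *strictly proper* if equality forces $s=p$. *Log loss* is $\lambda_i(p)=-\log p_i$.

**Definition 1** *Let $\mathcal V$ be a complete Riemannian manifold or an open convex subset of $\mathbb H^d$. A* composite loss *on $\mathcal V$ is a map $\ell=\lambda\circ q$, where $\lambda$ is proper and the* inverse link *$q\colon\mathcal V\to\mathring\Delta^n$ is continuous. It is* convex *if each $\ell_i$ is convex along every geodesic. Its* depth *is $\sup_{i,x}\log(1/q_i(x))$.*

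We do not require $q$ to be invertible, so embeddings of many classes in few dimensions are included. The depth is always at least $\log n$. Properness gives

$$q(x)\cdot\ell(x)\le q(x)\cdot\ell(y)\qquad\text{for all }x,y\in\mathcal V. \tag{1}$$

Formally, $R_d(n,T)$ is the supremum of the radii of open balls in $\mathbb H^d$ that carry a nonconstant convex composite loss of depth at most $T$, with $\sup\emptyset=0$. Fixing $\lambda$ to be log loss defines $R_d^{\log}(n,T)$. In flat space both radii are infinite for $T>\log n$, as the softmax of a small linear map shows.

### 2.2. Hyperbolic Differential Calculus

For $x=(x_0,\bar x)\in\mathbb R\times\mathbb R^d$ let $\langle x,y\rangle:=-x_0y_0+\bar x\cdot\bar y$. Hyperbolic space is $\mathbb H^d=\{x:\langle x,x\rangle=-1,\ x_0>0\}$, with $\cosh\operatorname{dist}(x,y)=-\langle x,y\rangle$. Unit-speed geodesics satisfy $\ddot x=x$. The segment from $x$ to $y$ consists of their normalised nonnegative combinations.

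Let $r$ be the distance from $o=(1,0)$, so $x_0=\cosh r$. Let $B_R$ and $S_R$ be the open ball and sphere of radius $R$ about $o$. We write $\mathsf D$, $\nabla$ and $\mathsf H$ for the differential, Riemannian gradient and Riemannian Hessian. A differentiable convex $f$ satisfies

$$f(y)\ge f(x)+k(\operatorname{dist}(x,y))\,\langle\nabla f(x),y\rangle,\qquad k(\rho):=\frac{\rho}{\sinh\rho}. \tag{2}$$

The function $k(\rho)$ is decreasing, while $k(\rho)\cosh\rho$ is increasing.

A *meridian* of $S_R$ is a curve $x(\theta)=(\cosh R,\ \sinh R\,(e_1\cos\theta+e_2\sin\theta))$, $0\le\theta\le\pi$, with $e_1,e_2$ orthonormal. On it,

$$\cosh\operatorname{dist}(x(\theta),x(\theta+\phi))=1+2\sinh^2R\,\sin^2(\phi/2). \tag{3}$$

Since $x(\theta+\phi)=x(\theta)\cos\phi+\dot x(\theta)\sin\phi+o\,(1-\cos\phi)\cosh R$, we also have

$$\langle\nabla f(x(\theta)),x(\theta+\phi)\rangle=\tau(\theta)\sin\phi+\mu(\theta)(1-\cos\phi), \tag{4}$$

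where $\tau(\theta):=\frac{d}{d\theta}f(x(\theta))$ and $\mu(\theta):=-\cosh R\sinh R\;\partial_rf(x(\theta))$.

The *Klein coordinate* of $x$ is $z=\bar x/x_0$, so $x_0=(1-|z|^2)^{-1/2}$. For a unit vector $a\in\mathbb R^d$ put

$$E_a(x):=x_0-a\cdot\bar x=x_0(1-a\cdot z)\in[e^{-r},e^r].$$

Then $\mathsf HE_a=E_aI$. The *Busemann function* $\log E_a$ is convex and has a unit gradient $u_a$.

These functions give a first example. Let $a_1,\dots,a_{d+1}$ be the unit vertices of a regular simplex and $\ell_i=E_{a_i}$. Then $p\cdot\ell$ is a positive multiple of $\cosh\operatorname{dist}(\cdot,y)$, where $y$ has Klein coordinate $\sum_ip_ia_i$. Hence $\ell$ is a convex composite loss on the ideal simplex, with an invertible link.

## 3. Derivatives of Composite Losses

Let $\ell$ be a convex composite loss on an open convex $\mathcal V\subseteq\mathbb H^d$. We compare its derivatives first along a geodesic and then across one.

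Along a geodesic $\gamma$ put $f(t)=\ell(\gamma(t))$ and $p(t)=q(\gamma(t))$. Two applications of (1) give

$$0\le p(t)\cdot(f(s)-f(t))\le(p(t)-p(s))\cdot(f(s)-f(t)). \tag{5}$$

The right side is $o(|s-t|)$, since $p$ is continuous and $f$ is locally Lipschitz. So both one-sided derivatives satisfy $p(t)\cdot f'(t\pm)=0$. As $f'(t+)\ge f'(t-)$ and $p(t)>0$ componentwise, they coincide. A convex function with two-sided directional derivatives everywhere has unique subgradients and is $C^1$ (confer Udrişte, 1994, §3.4).

Define the seminorm

$$N_x(\xi):=\sum_iq_i(x)\,|\mathsf D\ell_i(x)\xi|$$

and write $N(t)=N_{\gamma(t)}(\dot\gamma(t))$. Because $p\cdot f'=0$, we have $N=2\sum_ip_i(f_i')_+=2\sum_ip_i(-f_i')_+$. Each $f_i'$ is nondecreasing. Using the first expression when $s<t$ and the second when $s>t$ proves the following.

**Proposition 2** *The loss $\ell$ is $C^1$ and $q\cdot\mathsf D\ell=0$. Along every geodesic, for all $s$ and $t$,*

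$$N(s)\le N(t)\,\max_i\frac{p_i(s)}{p_i(t)}.$$

In flat space $\ell$ can be constant in one direction and vary in another. We now show that curvature prevents this.

Fix $x\in\mathcal V$ and orthonormal tangent vectors $\xi,\nu$ at $x$. Give $\mathbb R^n$ the norm $\|y\|=\sum_iq_i(x)|y_i|$. Let $\gamma$ be the geodesic with $\dot\gamma(0)=\xi$. Transport $\nu$ in parallel along $\gamma$, and put $g=\mathsf D\ell\,\nu$ there. For a small $h\le1$, name the two points $\gamma(0),\gamma(h)$ as $b,c$ in such an order that

$$M:=\|g(c)\|\ge\|g(b)\|.$$

In particular $M\ge N_x(\nu)$. Let $a$ be the point of $\gamma$ for which $b$ is the midpoint of $a$ and $c$.

For $0<\epsilon\le h$ let $c_\pm=c\cosh\epsilon\pm\nu\sinh\epsilon$, and let $b_\pm$ be the midpoint of $a$ and $c_\pm$. Since $b_\pm$ is proportional to $a+c_\pm$, and $a+c=2b\cosh h$,

$$b_\pm=\exp_b\Big(\pm\frac{\epsilon\,\nu}{2\cosh h}+e_\pm\Big),\qquad e_\pm\in\operatorname{span}(\dot\gamma,\nu),\quad|e_\pm|\le C\epsilon^2.$$

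Put $\rho_\pm:=\ell(c_\pm)-\ell(c)\mp\epsilon g(c)\ge0$. Convexity gives, componentwise,

$$2\ell(b)\pm\frac{\epsilon\,g(b)}{\cosh h}+2\mathsf D\ell(b)e_\pm\le2\ell(b_\pm)\le\ell(a)+\ell(c)\pm\epsilon g(c)+\rho_\pm.$$

The two signs together bound $\epsilon\,|g(c)-g(b)/\cosh h|$ componentwise. This vector has norm at least $\epsilon(1-1/\cosh h)M\ge\epsilon h^2M/4$. Therefore

$$\tfrac14\epsilon h^2M\le\|\ell(a)-2\ell(b)+\ell(c)\|+\sum_\pm\big(\|\rho_\pm\|+2\|\mathsf D\ell(b)e_\pm\|\big). \tag{6}$$

Suppose first that $N_x(\xi)=0$. By Proposition 2, $\ell$ is constant on $\gamma$, so the right side of (6) is $o(\epsilon)$ and $M=0$. As $\nu$ was arbitrary, $N_x=0$. Proposition 2 then makes $\ell$ constant on $\mathcal V$.

Suppose instead that $\mathcal V$ contains the closed unit ball about $x$, and that every $\log q_i$ is $\Lambda$-Lipschitz there, with $\Lambda\ge1$. Take $h=1/(3\Lambda)$. All the points above lie within $2h$ of $x$, where each $q_i$ is within a factor $e$ of $q_i(x)$. By Proposition 2, the norm of the derivative of $\ell$ along any geodesic in this region varies by at most a factor $C$. With $m=N_x(\xi)$ we obtain

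$$\|\ell(a)-2\ell(b)+\ell(c)\|\le Chm,\qquad\|\mathsf D\ell(b)e_\pm\|\le C\epsilon^2(m+M).$$

Using $q(c)\cdot g(c)=0$ and (5), we also obtain

$$\|\rho_\pm\|\le C\,q(c)\cdot\rho_\pm\le C\,(q(c)-q(c_\pm))\cdot(\ell(c_\pm)-\ell(c))\le C\Lambda\epsilon^2M.$$

Thus (6) becomes $\epsilon h^2M\le C(hm+\epsilon^2M/h)$. Taking $\epsilon$ to be a small absolute multiple of $h^3$ gives $M\le Ch^{-4}m$. The two cases yield the next proposition.

**Proposition 3** *Let $\ell$ be a nonconstant convex composite loss on an open convex $\mathcal V\subseteq\mathbb H^d$.*

*(a) $\mathsf D\ell(x)$ is injective at every $x$. Since its image is orthogonal to $q(x)$, necessarily $n\ge d+1$.*

*(b) If every $\log q_i$ is $\Lambda$-Lipschitz on the closed unit ball about $x$, with $\Lambda\ge1$, then $N_x(\nu)\le C\Lambda^4N_x(\xi)$ for all orthonormal $\xi,\nu$.*

## 4. Convexity

We begin with losses defined on a whole manifold. Let $\mathcal V$ be complete and simply connected, of dimension at least two, with sectional curvature bounded above by a negative constant. Any two distinct points of its sphere at infinity are the ends of a geodesic line (Eberlein & O'Neill, 1973).

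Suppose a convex $f$ is bounded above on some ray ending at $\omega$. The segments from any point $y$ to distant points of that ray converge to the ray from $y$ to $\omega$. Convexity on these segments gives $f\le f(y)$ on the limiting ray. So for a convex composite loss, the set

$$I(\omega):=\{i:\ell_i\text{ is bounded above on a ray ending at }\omega\}$$

does not depend on the ray.

Now suppose distinct points $\omega,\omega'$ have the same set $I$, and let $\gamma$ join them. For $i\in I$ the function $\ell_i\circ\gamma$ is convex and bounded above, hence constant. For $i\notin I$ it tends to $+\infty$. Unless $I$ contains every class, we get

$$q(\gamma(t))\cdot\big(\ell(\gamma(t))-\ell(\gamma(0))\big)>0$$

for large $t$, contradicting (1). Hence $I(\omega)$ contains every class for all but finitely many $\omega$. For fixed $y$ this gives $\ell\le\ell(y)$ on a dense set of rays from $y$, and so everywhere. By (1) at $y$, the loss is constant.

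A simply connected symmetric space is a product $\mathbb R^j\times\mathcal M_+\times\mathcal M_-$, with $\mathcal M_+$ compact and $\mathcal M_-$ of noncompact type. Convex functions on $\mathcal M_+$ are constant. For $\mathcal M_-$ we use three standard facts (Helgason, 1978). Any two points lie in a maximal flat. The root directions span that flat. Each line of the flat in a root direction lies in a complete totally geodesic plane of constant negative curvature. Any two points of $\mathcal M_-$ are therefore connected by a finite chain of such planes, and $\ell$ is constant on each. This proves our first theorem.

**Theorem 4** *Every convex composite loss is constant on a complete simply connected manifold of dimension at least two whose curvature is bounded above by a negative constant. On a simply connected symmetric space, every convex composite loss depends only on the Euclidean factor.*

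For example, on positive definite matrices with the affine-invariant metric, a convex composite loss is a function of the determinant. Some hypothesis on the manifold is needed. The partial losses of softmax log loss on $\mathbb R^{n-1}$ have positive definite Hessians, so they stay convex under a small compactly supported change of metric.

We now draw quantitative consequences from Section 3.

### 4.1. Implications for Links of Bounded Depth

By Propositions 2 and 3, at every point of $S_R$ some partial loss decreases outwards. We will show that one convex function can do so on only a small part of the sphere, unless its gradient varies enormously.

Let $R\ge1$, $\eta>0$ and $\Theta\ge0$. Let $f$ be convex and $C^1$ on $B_{R+1}$, with $|\nabla f|\le\eta e^\Theta$ on $S_R$. Take any meridian whose starting point $x(0)$ minimises $f$ on $S_R$, and put

$$A:=\{\theta\in(0,\pi):\partial_rf(x(\theta))\le-\eta\},\qquad\beta:=100/\sinh^2R.$$

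On $A$ we have $\mu\ge\eta\cosh R\sinh R$. Since $f(x(0))\le f(x(\theta))$, equations (2) and (4) with $\phi=-\theta$ give $\tau\ge\mu\tan(\theta/2)>0$ on $A$. In particular,

$$\eta\sinh R\le\tau(\theta)\le\eta e^\Theta\sinh R\qquad\text{for }\theta\in A,\ \theta\ge\sqrt\beta. \tag{7}$$

Let $\theta$ and $\theta+\phi$ lie in $A$, with $\phi>0$, and call the corresponding points $x$ and $y$. For $t\ge0$ let $w=(x+t\,x(0))/s$, where $s>0$ normalises $w$. This point lies between $x$ and $x(0)$, so $f(w)\le f(x)$. Put $\rho=\operatorname{dist}(x,y)$ and $\tilde\rho=\operatorname{dist}(w,y)$. Apply (2) and (4), first at $x$ and then at $y$, and discard the terms in $\mu\ge0$:

$$k(\rho)\,\tau(\theta)\sin\phi\le f(y)-f(x)\le f(y)-f(w)\le k(\tilde\rho)\,\tau(\theta+\phi)\,\frac{\sin\phi+t\sin(\theta+\phi)}{s}.$$

The choice $t=0$ shows that $\tau$ is nondecreasing on $A$.

Next choose $t=\phi/(\theta+\phi)$. Then $t\sin(\theta+\phi)\le\sin\phi$ by concavity of the sine. The two monotonicity properties of $k$ give

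$$\frac{\tau(\theta+\phi)}{\tau(\theta)}\ge\frac{s\,k(\rho)}{2k(\tilde\rho)}\ge\frac12\min\Big(s,\ \frac{s\cosh\tilde\rho}{\cosh\rho}\Big). \tag{8}$$

Suppose $\beta/\theta\le\phi\le\theta/100$, and put $Y:=\theta\phi\sinh^2R\ge100$. By (3),

$$P:=t\cosh\operatorname{dist}(x,x(0))\ge\frac{2Y}{1.01\pi^2}\ge\frac Y6,\qquad\cosh\rho\le1+\frac{Y}{200}\le\frac Y{50}.$$

Moreover $s^2=1+t^2+2P>16$, and $s\cosh\tilde\rho=\cosh\rho+t\cosh\operatorname{dist}(y,x(0))\ge P$. Hence (8) yields

$$\tau(\theta+\phi)\ge2\tau(\theta)\qquad\text{whenever }\beta/\theta\le\phi\le\theta/100. \tag{9}$$

Let $\theta_1$ be the least element of $A$ that is at least $\sqrt\beta$. Let $\theta_{j+1}$ be the least that is at least $\theta_j+\beta/\theta_j$, for as long as one exists. At most $CR$ steps have $\theta_{j+1}>1.01\,\theta_j$. Every other step doubles $\tau$ by (9), and no step decreases it. So by (7) the sequence has at most $C(R+\Theta)$ terms.

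The intervals $[0,\sqrt\beta]$ and $[\theta_j,\theta_j+\beta/\theta_j]$ cover $A$, and the integral of $\theta$ over each is at most $3\beta/2$. Thus

$$\int_A\theta\,d\theta\le C(R+\Theta)e^{-2R}.$$

For $d=3$ we integrate over meridians, using $\sin\theta\le\theta$. For $d=2$ there are two meridians, and on each $|A|^2\le2\int_A\theta\,d\theta$. This establishes the following estimate.

**Proposition 5** *For $f$ as above and $d\in\{2,3\}$, the fraction of $S_R$ on which $\partial_rf\le-\eta$ is at most $C\big((R+\Theta)e^{-2R}\big)^{(d-1)/2}$.*

Now let $\ell$ be a nonconstant convex composite loss of depth at most $T$ on $B_{R+1}$, with $R\ge1$. If $d>3$, restrict it to a totally geodesic $\mathbb H^3$ through $o$ on which it is nonconstant. We may thus assume $d=d_*+1$.

Let $G>0$ be the maximum of $N_o$ over unit vectors, attained at $\xi_0$. Along the radius with direction $\xi$, Proposition 2 gives

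$$e^{-T}N_o(\xi)\le N(t)\le e^TN_o(\xi).$$

The upper bound implies $|\partial_r\ell_i|\le e^{2T}G$. So $\ell_i$ varies by at most $2(R+1)e^{2T}G$ on $B_{R+1}$. By convexity, the same number bounds $|\nabla\ell_i|$ on $S_R$.

The seminorm $N_o$ is supported at $\xi_0$ by the functional $G\langle\xi_0,\cdot\rangle$, so $N_o(\xi)\ge G|\langle\xi_0,\xi\rangle|$. In dimensions two and three, this is at least $G/2$ for at least half of all directions. At the corresponding points of $S_R$,

$$\sum_iq_i(-\partial_r\ell_i)_+\ge\eta:=e^{-T}G/4,$$

so some class has $\partial_r\ell_i\le-\eta$. Apply Proposition 5 to each $\ell_i$ with $\Theta=3T+\log(8R+8)$, and sum over classes. We get

$$e^{2R}\le Cn^{2/d_*}(R+T).$$

Since $2\le n\le e^T$, this inequality itself implies $R\le CT$. Substituting back gives $e^{2R}\le Cn^{2/d_*}T$, which is the bound we wanted.

**Theorem 6** *There is an absolute constant $C$ such that, for all $d,n\ge2$ and $T\ge\log n$,*

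$$R_d(n,T)\le\frac{\log n}{d_*}+\frac12\log T+C.$$

### 4.2. Implications for Lipschitz Links

Let $\ell$ be a nonconstant convex composite loss on $B_{R+2}$, and suppose every $\log q_i$ is $\Lambda$-Lipschitz with $\Lambda\ge1$. At $x\in S_R$, complete $\partial_r$ to an orthonormal basis. Proposition 3 gives

$$0<\sum_iq_i|\nabla\ell_i|\le C_d\Lambda^4\sum_iq_i(-\partial_r\ell_i)_+.$$

With $\delta=1/(C_d\Lambda^4)$, the sphere is therefore covered by the sets

$$A_i:=\{x\in S_R:-\partial_r\ell_i(x)\ge\delta|\nabla\ell_i(x)|>0\}.$$

Let $x,y\in A_i$ subtend an angle $\phi>0$ at $o$, and label them so that $\ell_i(y)\le\ell_i(x)$. Equations (2) and (4) at $x$ give $\mu(1-\cos\phi)\le|\tau|\sin\phi$. Here $|\tau|\le|\nabla\ell_i|\sinh R$ and $\mu\ge\delta|\nabla\ell_i|\cosh R\sinh R$. Hence $\tan(\phi/2)\le1/(\delta\cosh R)$.

So each $A_i$ lies in a cap of angular radius $4e^{-R}/\delta$. Covering the sphere requires $(\delta e^R)^{d-1}\le C_d\,n$.

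For log loss of depth at most $T$ on a ball, each $-\log q_i$ is convex with values in $[0,T]$. It is therefore $T$-Lipschitz on the concentric ball of radius one less, and we may take $\Lambda=2T\ge1$ there. Together these arguments prove the following.

**Theorem 7** *If $B_R\subset\mathbb H^d$ carries a nonconstant convex composite loss with every $\log q_i$ being $\Lambda$-Lipschitz, $\Lambda\ge1$, then*

$$R\le\frac{\log n}{d-1}+4\log\Lambda+C_d.$$

*In particular, $R_d^{\log}(n,T)\le\frac{\log n}{d-1}+4\log T+C_d$ for $T\ge\log n$.*

The first bound holds for every proper loss. It covers the softmax of any Lipschitz scores, including the three kinds mentioned in §1.1.

## 5. Designing Losses

We now construct losses that match these bounds. Each has a strictly proper $\lambda$ and a smooth injective inverse link.

### 5.1. Completing Convex Functions to a Proper Loss

It is convenient to choose the partial losses first and recover $q$ and $\lambda$ afterwards. In this subsection and the next, differentials and vector norms are taken in Klein coordinates, while Hessians remain Riemannian.

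Let $f_1,\dots,f_n$ be smooth on $\mathbb H^d$ with positive definite Hessians. Suppose that, throughout $\bar B_R$ and for every unit vector $\xi$,

$$\max_i|\mathsf Df_i|\le G,\qquad\min_i\mathsf Df_i\,\xi\le-\eta<0. \tag{10}$$

The convex hull of the $\mathsf Df_i(x)$ then contains the ball of radius $\eta$ about zero, and in particular each vector $-(\eta/G)\mathsf Df_i(x)$. So for every $i$ the polytope

$$\mathcal P(x):=\{p\in\Delta^n:p\cdot\mathsf Df(x)=0\}$$

has a point with $p_i\ge\eta/(2G)$.

Let $q(x)$ be the analytic centre of $\mathcal P(x)$, that is, the maximiser of $\sum_i\log p_i$. First-order optimality gives $\sum_ip_i/q_i(x)\le n$ for all $p\in\mathcal P(x)$. Hence $q_i(x)\ge\eta/(2nG)$. The $d+1$ linear constraints are independent, so the implicit function theorem makes $q$ smooth near $\bar B_R$.

By compactness there is $\kappa>0$ such that

$$\Phi(p,x):=p\cdot f(x)-\kappa|p-q(x)|^2$$

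is strictly convex in $x\in\bar B_R$ for every $p\in\Delta^n$. Let $\psi(p)$ be its minimiser over $\bar B_R$, which is continuous in $p$. The point $x$ is critical for $\Phi(q(x),\cdot)$. Thus $\psi(q(x))=x$, and $q$ is injective.

The map $s\mapsto\Phi(s,\psi(p))+\kappa|s-p|^2$ is affine. Write it as $s\cdot\lambda(p)$ on $\Delta^n$. Then

$$s\cdot\lambda(p)\ge\Phi(s,\psi(s))+\kappa|s-p|^2=s\cdot\lambda(s)+\kappa|s-p|^2,$$

so $\lambda$ is strictly proper. For $p=q(x)$ the quadratic terms in its definition cancel, leaving $\lambda(q(x))=f(x)$. We record the outcome.

**Proposition 8** *Under (10), $f=\lambda\circ q$ on $B_R$ for a continuous strictly proper $\lambda$ and a smooth injective $q$. The depth is at most $\log(2nG/\eta)$.*

### 5.2. Losses of Maximal Radius

If $\chi$ is smooth, positive and convex in the Euclidean sense, then $x_0\chi(z)$ has a positive definite Hessian on $\mathbb H^d$. Indeed, the perspective $F(x)=x_0\chi(\bar x/x_0)$ is convex and homogeneous of degree one. Along a unit-speed geodesic its second derivative is therefore at least $\mathsf DF(x)\ddot x=F(x)>0$.

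We use this with $\varphi(t)=\log(1+e^t)$ and $K=3d\cosh^2R$. For a unit vector $a$ and $|b|\le1$, define

$$f_{a,b}:=x_0\,\varphi\big(K(b-a\cdot z)\big).$$

Since $\mathsf Dx_0\,\xi=x_0^3\,z\cdot\xi$, the functions $f_{a,b}$, $E_a$ and $x_0$ all satisfy the first part of (10) with $G=C_de^{5R}$. For $t\le0$ we have $\varphi(t)\le e^t\le2\varphi'(t)$. So wherever $t:=K(b-a\cdot z)\le0$ in $\bar B_R$,

$$\mathsf Df_{a,b}\,\xi\le x_0\,\varphi'(t)\cosh^2R\,\big(2(z\cdot\xi)_+-3d\,a\cdot\xi\big). \tag{11}$$

In both designs below we repeat functions if necessary to have exactly $n$.

**Any dimension.** Let $m=\lfloor n/(d+1)\rfloor\ge1$. Take all $f_{a,b}$ with $a$ a vertex of a fixed regular simplex inscribed in the unit sphere, and $b=-1+2j/m$ for $0\le j<m$.

Given $z$ and $\xi$, some vertex has $a\cdot\xi\ge1/d$, and some offset has $b\le a\cdot z\le b+2/m$. By (11), condition (10) holds with $\eta=\frac12e^{-2K/m}$. Proposition 8 gives depth at most

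$$C_d\big(e^{2R}/n+\log n+R\big). \tag{12}$$

**The plane.** Let $d=2$ and $n\ge25$. Put $m=\lfloor(n-1)/2\rfloor$, $\alpha=2\pi/m\le\pi/6$ and $b=1-3\alpha^2$. Take $x_0$, together with $E_a$ and $f_{a,b}$ for each vertex $a$ of a regular $m$-gon inscribed in the unit circle. Given $z$ and $\xi$, write $\xi_r=\xi\cdot z/|z|$ when $z\ne0$. There are three cases.

1. Suppose $|z|\le1-\alpha^2$. The expression $\mathsf DE_a\,\xi=x_0\big(x_0^2(z\cdot\xi)(1-a\cdot z)-a\cdot\xi\big)$ is affine in $a$. At $a=z+\alpha^2\xi/2$ it is at most $-\alpha^2/2$. That point lies in the polygon, whose inradius is $\cos(\alpha/2)$. So the same bound holds at some vertex.

2. Suppose $|z|>1-\alpha^2$ and $\xi_r\le-\alpha/4$. Then $\mathsf Dx_0\,\xi\le-\alpha/8$.

3. Suppose $|z|>1-\alpha^2$ and $\xi_r>-\alpha/4$. Choose a vertex $a$ at an angle $\phi\in[\alpha,2\alpha]$ from $z$, on the side to which $\xi$ points. Then
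$$a\cdot\xi=\xi_r\cos\phi+\sqrt{1-\xi_r^2}\,\sin\phi\ge\tfrac12\max(\alpha,\xi_r).$$
Also $1\ge a\cdot z\ge(1-\alpha^2)(1-2\alpha^2)\ge b$. So (11) gives $\mathsf Df_{a,b}\,\xi\le-\frac\alpha2e^{-3K\alpha^2}$.

Thus (10) holds with $\eta=\frac18\alpha^2e^{-3K\alpha^2}$, and the depth is at most

$$C\big(e^{2R}/n^2+\log n+R\big). \tag{13}$$

For $3\le n<25$, this bound already follows from (12).

Since $R\le\log n+e^{2R}/n^2$, bounds (12) and (13) give depth at most $C_d(e^{2R}n^{-2/d_*}+\log n)$ in every dimension. When $T\ge2C_d\log n$ we may therefore take $e^{2R}=n^{2/d_*}T/(2C_d)$. Combining this with Theorem 6 determines the radius.

**Theorem 9** *For each $d\ge2$ there is $C_d$ such that, for all $n\ge d+1$ and $T\ge C_d\log n$,*

$$\Big|R_d(n,T)-\frac{\log n}{\min(d-1,2)}-\frac12\log T\Big|\le C_d.$$

### 5.3. Links for Log Loss

For log loss we need positive log-concave functions that sum to one. We first find log-concave functions whose sum is convex, and then give the remaining mass to one further class.

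Let $\sigma$ be the uniform probability measure on unit vectors $a\in\mathbb R^d$. For fixed $x$, the map $a\mapsto u_a(x)$ is conformal with stretch factor $1/E_a(x)$. It therefore carries the Poisson measure $E_a^{1-d}\,d\sigma$ to the uniform measure on unit tangent vectors. Direct calculation gives

$$1/E_a=\cosh r+\langle u_a,o\rangle,\qquad\mathsf H(E_a^{-d})=d\,E_a^{-d}\big((d+1)\,u_a\otimes u_a-I\big).$$

Under the uniform measure, odd functions of $u$ average to zero and $u\otimes u$ averages to $I/d$. Hence

$$\int E_a^{-d}\,d\sigma=\cosh r,\qquad\int\mathsf H(E_a^{-d})\,d\sigma=I\cosh r. \tag{14}$$

We discretise these integrals on $B_R$. The map $a\mapsto u_a$ is $e^R$-Lipschitz. So is $a\mapsto\log E_a$: if $\phi$ is the angle between $a$ and $\bar x$, then $E_a=\cosh r-\sinh r\cos\phi\ge\sin\phi$, and so $|\partial_\phi\log E_a|\le\sinh r$.

Take a maximal $\epsilon e^{-R}$-separated set $a_1,\dots,a_m$ on the sphere. Let $w_i$ be the measures of its Voronoi cells, and put

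$$Z:=\sum_iw_iE_{a_i}^{-d}.$$

Within a cell, $u_a$ and $\log E_a$ differ from their central values by at most $\epsilon$. So $Z$ and $\mathsf HZ$ differ from the integrals in (14) by at most $C_d\,\epsilon\cosh r$. Fix $\epsilon$, depending only on $d$, so that $\mathsf HZ\succ0$ and $Z\le2\cosh R$ on $B_R$. Both $m$ and every $1/w_i$ are then at most $C_de^{(d-1)R}$. Define

$$q_i:=\frac{w_iE_{a_i}^{-d}}{4\cosh R}\quad(i\le m),\qquad q_{m+1}:=1-\frac{Z}{4\cosh R}\ge\frac12.$$

For $i\le m$, the partial loss $-\log q_i$ is $d$ times a Busemann function plus a constant, so it is convex. The last partial loss is a strictly increasing convex function of $Z$, so it is strictly convex. Each $x$ is therefore the unique minimiser of $q(x)\cdot\ell$, which makes $q$ injective.

Choose $R=\log n/(d-1)-C_d$ so that $m+1\le n$; if this is not positive there is nothing to construct. Split one class into equal parts to obtain exactly $n$ classes. The depth is at most $C_d(R+1)+\log n\le C_d\log n$. With Theorem 7 this gives our last result.

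**Theorem 10** *For each $d\ge2$ there is $C_d$ such that, for all $n\ge2$ and $T\ge C_d\log n$,*

$$\frac{\log n}{d-1}-C_d\le R_d^{\log}(n,T)\le\frac{\log n}{d-1}+4\log T+C_d.$$

Every $\log q_i$ in this construction is $d$-Lipschitz. So for each fixed $\Lambda\ge d$, the first bound of Theorem 7 is also sharp up to an additive constant.

## 6. Conclusion

If every point of a symmetric space must be a valid prediction, nothing is lost by assuming that the space is flat. Hyperbolic balls do carry convex composite losses, and Theorem 9 gives the trade-off between their radius, the number of classes and the smallest probability. When $C_d\log n\le T\le n^{o(1)}$ and $d\ge4$, the best proper loss reaches asymptotically $(d-1)/2$ times the radius available to log loss under any link.

The proper losses that achieve this depend on $n$ and $R$, and by Theorem 7 their links must be steep. We have not determined the exact dependence of the log loss radius on $T$. In particular, we do not know whether the term $4\log T$ in Theorem 10 can be removed.
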